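# Stability of unsymmetric Matérn kernel matrices under linear random oversampling in dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares approximation with $n$ kernel translates and $m$ data sites leads to a rectangular kernel matrix. For random data sites, the available stability bounds require $m\gtrsim n\log n$.

We remove the logarithm for Matérn kernels of any smoothness $\tau>d/2$ in dimension $d\ge2$. The centers are arbitrary points with separation distance $q$ in a bounded domain with an interior cone condition. The data sites are independent and uniform, with density $\gamma q^{-d}$ for a sufficiently large constant $\gamma$, so that $m$ is proportional to $n$ for quasi-uniform centers. With high probability, the normal matrix is spectrally equivalent to the convolutional kernel matrix up to a factor $q^{-o(1)}$, or $q^{-C/\gamma}$ if $d=2$ and $\tau\in\mathbb N$. On the same event, the expected amplification of noise is bounded.

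For quasi-uniform centers, the logarithm of this factor is nearly optimal if $\tau\notin\mathbb N$, and of optimal order if $d=2$ and $\tau\in\mathbb N$. The main tool is a quantitative unique continuation theorem for splines with separated centers.

## 1 Introduction

Approximation by translates of a kernel is a standard method for scattered data [13]. Let $k(x,z)=\Phi(x-z)$ be strictly positive definite and let $\Omega\subset\mathbb R^d$ be a bounded domain. Let $X\subset\Omega$ be a set of $n$ centers with separation distance $q_X=\frac12\min_{x\ne z\in X}|x-z|$. The least squares fit from $V_X=\operatorname{span}\{k(\cdot,x):x\in X\}$ to data at $m$ sites $Y\subset\Omega$ is governed by the unsymmetric kernel matrix $k(Y,X)\in\mathbb R^{m\times n}$.

For independent uniform sites, the normal matrix
$$G:=\frac{|\Omega|}{m}\,k(Y,X)^\top k(Y,X)$$
has expectation $k^*(X,X)$, where $k^*(x,z)=\int_\Omega k(x,y)k(y,z)\,dy$ is the convolutional kernel. Stability is therefore measured by the eigenvalues
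$$\theta_1\le\dots\le\theta_n\quad\text{of}\quad k^*(X,X)^{-1}G .$$
The number $\theta_1^{-1}$ controls the amplification of the approximation error, and $\sum_j\theta_j^{-1}$ controls the amplification of noise.

Lower bounds for unsymmetric kernel matrices go back to Quak, Sivakumar and Ward [10, 11]. For finitely smooth kernels, Wenzel and Iske [15] proved the spectral equivalence of $k(X+b,X)$ and $k(X,X)$ for $|b|\le cq_X$ and applied it to $k^*(X,X)$. Such arguments need a data site close to every center, which random sites provide only when $m\gtrsim n\log n$. The same logarithm appears in the concentration bounds of Cohen, Davenport and Leviatan [5]. It can be avoided by selecting the sites [4], or by using an approximation method that adapts to the holes of the sample [9]. We know of no earlier stability bound for plain kernel least squares with $m=O(n)$ independent sites.

With $m=O(n)$, there are balls which contain on the order of $\log n$ centers and no data site. For Matérn kernels of integer smoothness on the line, this makes $G$ singular. We show that such holes do little harm in higher dimensions.

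Let $k$ be a Matérn kernel of smoothness $\tau$, let $d\ge2$, and let $\Omega$ satisfy an interior cone condition. For quasi-uniform centers and $m\approx\gamma n$, with a fixed and sufficiently large $\gamma$, the following bounds hold with probability tending to one.

| Case | Lower bound for $\log(1/\theta_1)$ | Upper bound for $\log(1/\theta_1)$ |
|---|---|---|
| $\tau\notin\mathbb N$, $d\ge2$ | $c_\gamma(\log n)^{1/d}$ | $C(\log n)^{1/d}(\log\log n)^{10}$ |
| $\tau\in\mathbb N$, $d=2$ | $c\gamma^{-1}\log n$ | $C\gamma^{-1}\log n$ |
| $\tau\in\mathbb N$, $d\ge3$ | $c_\gamma(\log n)^{1/(d-1)}$ | $C(\log n)^{2/d+\varepsilon}$, for $\gamma\ge\gamma_0(\varepsilon)$ |

In all three cases, $\frac1n\sum_j\theta_j^{-1}$ stays bounded in probability. The upper bounds extend to arbitrary centers, with $q_X^{-d}$ in place of $n$.

The proof first shows that a kernel expansion cannot decay fast enough to hide in a hole. It then shows that the surrounding data detect the tails of all expansions simultaneously. Several ideas are borrowed:

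- The use of unique continuation for a random problem is inspired by Bourgain and Kenig [2], although our proof of it rests on power sums in the spirit of Turán [12].
- The passage from level sets to singular values is the small-ball method of Koltchinskii and Mendelson [7].
- The restriction to locations of controlled growth is familiar from Kovrijkine [8].

Section 2 fixes the setting. Section 3 proves the unique continuation theorem, and Section 4 derives the stability bounds. Section 5 treats their sharpness, and Section 6 lists open questions.

## 2 Background

Throughout, $d\ge2$, and $\Omega\subset\mathbb R^d$ is bounded, open and satisfies an interior cone condition. We fix $\tau>d/2$, put $\beta=2\tau-d$, and use the Matérn kernel
$$\Phi(x)=|x|^{\beta/2}K_{\beta/2}(|x|),\qquad \hat\Phi(\xi)=\mathrm{const}\cdot(1+|\xi|^2)^{-\tau}.$$
A shape parameter can be absorbed into $\Omega$. Constants $c,C$ depend only on $d,\tau,\Omega$ and on the parameter $\varepsilon$ of Section 4, unless stated otherwise. We write $\langle x\rangle=1+|x|$ and $x^*=x/|x|^2$.

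**Rescaling.** Let $0<q\le q_X$. In all proofs and auxiliary statements we divide lengths by $q$ and keep the names $X,Y$. The centers then have mutual distance at least $2$ and lie in $\Omega_q=\Omega/q$. By the cone condition there is $\eta\in(0,\frac12]$ such that, for $z\in\Omega_q$ and $0<\rho\le\eta/q$, we can fix a point $z[\rho]$ with
$$|z[\rho]-z|=\rho,\qquad B(z[\rho],\eta\rho)\subset\Omega_q. \tag{1}$$

Let $\phi(x)=|x|^\beta$ if $\beta\notin2\mathbb N$, and $\phi(x)=|x|^\beta\log|x|$ otherwise. The series of the Bessel function gives $\Phi(x)=f_1(|x|^2)+\phi(x)f_2(|x|^2)$, with entire $f_1,f_2$ and $f_2(0)\neq0$. Hence $\Phi(qx)=f_2(0)q^\beta\Phi_q(x)$, where
$$\Phi_q=\phi+P_q+\Psi_q,\qquad |\partial^\nu\Psi_q(x)|\le C_\nu\, q\,|x|^{\beta+1-|\nu|}\quad(0<|x|\le2\operatorname{diam}\Omega_q), \tag{2}$$
and $P_q$ is a polynomial of degree at most $\beta+1$. For $s=\sum_{x\in X}\alpha_x\Phi_q(\cdot-x)$ we have
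$$\frac{\alpha^\top G\alpha}{\alpha^\top k^*(X,X)\alpha}=\frac{|\Omega_q|}{m}\cdot\frac{\sum_{y\in Y}s(y)^2}{\|s\|^2_{L^2(\Omega_q)}}. \tag{3}$$

**Splines.** Fix $A>d$ so large that $\sum_{x\ne z}\langle x-z\rangle^{-2A}\le\frac12$ for every set with mutual distances at least $2$ and each of its points $z$. Fix an integer $M\ge A+\beta+d+1$, and let $\Pi_K$ denote the polynomials of degree at most $K$. A *spline* is a finite sum
$$u=P+\sum_x\alpha_x\phi(\cdot-x),\qquad P\in\Pi_M .$$
Translates and dilates of splines are splines. A spline with centers $X$ is *normalized at* $z\in X$ if
$$\alpha_z=1,\qquad|\alpha_x|\le\langle x-z\rangle^A\quad(x\in X).$$

Integer smoothness is special, because then $\Delta^\tau\phi=0$ away from the origin. Accordingly we put
$$\begin{aligned}&b=1,&&d'=d,&&\mathcal P_K=\Pi_K&&\text{if }\tau\notin\mathbb N,\\&b=2,&&d'=d-1,&&\mathcal P_K=\{P\in\Pi_K:\Delta^\tau P=0\}&&\text{if }\tau\in\mathbb N.\end{aligned}$$
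In both cases $\dim\mathcal P_K\le CK^{d'}$.

**Two known results.** The Remez inequality of Brudnyi and Ganzburg [3] states that, for a ball $B$, a measurable set $E\subset B$ with $|E|\ge|B|/2$, and $P\in\Pi_K$,
$$\sup_B|P|\le(8d)^K\sup_E|P|. \tag{4}$$
We combine it with the elementary fact that the absolute values of the coefficients of $P$ sum to at most $C^K\sup_{B(0,1)}|P|$.

The $\epsilon$-net theorem [1] concerns a class of sets of VC dimension $V$ and $m'\ge\max(V,8/\epsilon)$ independent samples. The probability that the samples miss some set of the class with measure at least $\epsilon$ is at most
$$2\,(2em'/V)^V\,2^{-\epsilon m'/2}. \tag{5}$$

## 3 Unique continuation for kernel expansions

We first reduce kernel expansions to splines and give a criterion for a spline not to be small. Both lead to the first main result.

### 3.1 Preliminary estimates

For $\xi\ne0$, let $T^\xi_K\in\mathcal P_K$ be the Taylor polynomial of degree $K$ of $\phi(\cdot-\xi)$ at $0$. For a coefficient vector $\alpha$, put $a(z)=\max_{x\in X}|\alpha_x|\langle x-z\rangle^{-A}$. We call a center $z$ *dominant* if $|\alpha_z|=a(z)>0$.

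**Proposition 1.**

(a) *For $K\ge\beta$ and all $y\in\mathbb R^d$,*
$$|\phi(y-\xi)-T_K^\xi(y)|\le C|\xi|^\beta\,(8|y|/|\xi|)^{K+1}. \tag{6}$$

(b) *Let $s=\sum_x\alpha_x\Phi_q(\cdot-x)$ and $z\in\Omega_q$. There are a spline $u$ with coefficients $\alpha$ and a polynomial $P_z\in\Pi_M$, depending linearly on $\alpha$, such that for $y\in\Omega_q$*
$$|s(y)-u(y)|\le Cq\,a(z)\langle y-z\rangle^{M+1},\qquad|s(y)-P_z(y)|\le Ca(z)\langle y-z\rangle^{M+1}. \tag{7}$$

(c) *We have $\|\alpha\|^2\le2\sum_{z\ \mathrm{dominant}}\alpha_z^2$.*

*Proof.* (a) The function $\phi$ is homogeneous up to a polynomial of degree $\beta$, so we may assume $|\xi|=1$. Then $\phi(y-\xi)$ is holomorphic and bounded for $y\in\mathbb C^d$ with $|y|\le\frac14$. Its homogeneous Taylor term of degree $j$ is thus bounded by $C(4|y|)^j$. For $|y|\le\frac18$, sum the terms with $j>K$. For $|y|>\frac18$, sum those with $j\le K$ and use $|\phi(y-\xi)|\le C(8|y|)^{\beta+1}$.

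(b) By (2), the Taylor remainder of degree $M$ of $\Psi_q(y-\xi)$ is at most $Cq|\xi|^{\beta-M}|y|^{M+1}$. Apply this and (6), expanding about $z$, to all centers with $|x-z|\ge1$. The sums converge by the choice of $M$. At most one center remains, and its term is bounded directly.

(c) If $z$ is not dominant, then $\alpha_z^2\le\sum_{x\ne z}\alpha_x^2\langle x-z\rangle^{-2A}$. These terms sum to at most $\frac12\|\alpha\|^2$. ∎

A *test polynomial of order $K$* is a complex polynomial $p$ which contains only monomials of degrees in $(M,K]$, satisfies $|p|\le e^K$ on the unit ball, and is harmonic if $\tau\in\mathbb N$.

**Proposition 2.** *There is $\delta\in(0,\eta]$ with the following property. Let $K>M$ be an integer. Let $u$ be a spline whose centers $\xi$ satisfy $|\xi|\ge\frac12$ and*
$$\sum_\xi|\alpha_\xi|\,|2\xi|^{\beta-K}\le e^K. \tag{8}$$
*Then $|u|>\delta^{2K}$ on more than half of $B(0,\delta)$, provided that one of the following holds:*

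(a) *$|\partial^\nu u(0)|\ge|\nu|!\,e^{-K}$ for some $|\nu|\le K$;*

(b) *$\big|\sum_\xi\alpha_\xi|\xi|^\beta p(\xi^*)\big|\ge e^{-K}$ for some test polynomial $p$ of order $K$.*

*Proof.* All constants in this proof are independent of $\delta$. Suppose that $|u|\le\delta^{2K}$ on half of $B(0,\delta)$. By (6) and (8), $u$ differs on this ball from its Taylor polynomial of degree $2K$ by at most $C^K\delta^{2K}$. By (4), that polynomial is bounded by $C^K\delta^{2K}$ on the whole ball. Estimating its coefficients gives
$$|\partial^\nu u(0)|\le|\nu|!\,(C\delta)^K\qquad(|\nu|\le K). \tag{9}$$

Let $H$ be harmonic and homogeneous of degree $l$, and let $l+2j>M$. Hobson's formula [6] reads
$$H(\partial)|x|^a=a(a-2)\cdots(a-2l+2)H(x)|x|^{a-2l}.$$
Together with $\Delta|x|^a=a(a+d-2)|x|^{a-2}$ it gives
$$H(\partial)\Delta^j\phi(x)=c_{l,j}\,|x|^\beta H(x^*)|x^*|^{2j},\qquad c_{l,j}=\prod_{i=0}^{l+j-1}(\beta-2i)\prod_{i=1}^{j}(2\tau-2i).$$
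For $\beta\in2\mathbb N$, differentiation in $\beta$ gives the same identity with the zero factor of the first product omitted. If $\tau\notin\mathbb N$ or $j=0$, no other factor vanishes, and $|c_{l,j}|\ge c^{\,l+2j}(l+2j)!$.

Expand a test polynomial into terms $H(x)|x|^{2j}$. Their coefficients are bounded by $C^K$, and only $j=0$ occurs if $\tau\in\mathbb N$. The corresponding differential operators annihilate $\Pi_M$. Hence (9) bounds the sum in (b) by $(C\delta)^K$. For small $\delta$, neither (a) nor (b) can hold. ∎

### 3.2 A lower bound at every location

**Theorem 3** (Main result 1). *Let $d\ge2$. Let $u$ be a spline whose centers $X$ have mutual distance at least $2$, normalized at $z\in X$. Let $R$ be sufficiently large, depending only on the fixed parameters. If $|y_0-z|\le R$ and $\operatorname{dist}(y_0,X)\ge\frac12$, then*
$$|u|>\exp(-CR^b\log^4R)\quad\text{on more than half of }B(y_0,\delta).$$
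*Here $b=1$ for $\tau\notin\mathbb N$, and $b=2$ for $\tau\in\mathbb N$.*

*Proof.* Translate so that $y_0=0$. Put
$$\lambda=\log R,\qquad L=\lceil R^b\lambda^2\rceil,\qquad c_x=\alpha_x|x|^\beta,\qquad v_x=\log|x|.$$

*Selection of a center.* Let $g$ be a function with $g'(v)=4L\max(3\lambda-v,\lambda)$, and let $x_0\in X$ maximize $|c_x|e^{-g(v_x)}$. Write $v_0=v_{x_0}$. We have $|c_x|\le(CR|x|)^C$, while $|c_z|\ge2^{-\beta}$ and $v_z\le\lambda$. Comparison with $z$ therefore gives
$$v_0\le\lambda+1,\qquad|c_{x_0}|\ge e^{-CL\lambda^2}. \tag{10}$$
With $w=v_x-v_0$, maximality and the form of $g$ give
$$\frac{|c_x|}{|c_{x_0}|}\le\begin{cases}\exp\big(g'(v_0)w-2Lw^2\big),&v_x\le2\lambda,\\ \exp\big(g'(v_0)w-2L(\lambda-1)w\big),&v_x>2\lambda.\end{cases} \tag{11}$$

Let $e_1=x_0/|x_0|$ and $\tilde x=|x_0|\,x^*$. Then $|\tilde x|=e^{-w}$. For every center $x\ne x_0$,
$$|\tilde x-e_1|=|x-x_0|/|x|\ge1/(2R).$$

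*A peak polynomial.* Put $\mu=\lceil g'(v_0)\rceil$. We construct $p$ with $p(e_1)=1$ and
$$\begin{aligned}|p(\xi)|&\le2|\xi|^\mu\exp(2L\log^2|\xi|-c\lambda^2)&&\text{if }|\xi-e_1|\ge1/(2R),\\|p(\xi)|&\le|\xi|^{\mu-L}&&\text{if }|\xi|\le1.\end{aligned} \tag{12}$$
Choose a unit vector $e_2\perp e_1$ and put $\zeta=(e_1+ie_2)\cdot\xi$. Then $|\zeta|\le|\xi|$, and every polynomial in $\zeta$ is harmonic.

If $\tau\in\mathbb N$, take $p=\zeta^{\mu-L}\big(\frac{1+\zeta}2\big)^{2L}$. Then (12) follows from $\cosh v\le e^{v^2/2}$ and
$$\Big|\frac{1+\zeta}{2}\Big|^2\le\frac{|e_1+\xi|^2}{4}=|\xi|\cosh(\log|\xi|)\Big(1-\frac{|\xi-e_1|^2}{2(1+|\xi|^2)}\Big).$$
Indeed, the last factor is at most $1-cR^{-2}$ when $|\xi-e_1|\ge1/(2R)$.

If $\tau\notin\mathbb N$, let $\mathsf T_L$ be the Chebyshev polynomial and take
$$p=\zeta^\mu\;\frac{\mathsf T_L\big(1+\frac1{32R^2}-\frac18|\xi-e_1|^2\big)}{\mathsf T_L\big(1+\frac1{32R^2}\big)}.$$
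The denominator is at least $\frac12e^{cL/R}$. The numerator is bounded by $1$ for $1/(2R)\le|\xi-e_1|\le4$. For $|\xi-e_1|>4$, it is bounded by $|\xi|^{2L}\le\exp(2L\log^2|\xi|)$. On the unit ball the quotient is bounded by $1$. This proves (12).

*Conclusion.* We combine (11) and (12). Each of the $O(R^{2d})$ centers $x\ne x_0$ with $v_x\le2\lambda$ satisfies
$$|c_xp(\tilde x)|\le CR^2e^{-c\lambda^2}|c_{x_0}|.$$
The remaining centers satisfy $|c_xp(\tilde x)|\le e^{-Lw}|c_{x_0}|\le|x|^{-L/3}|c_{x_0}|$. For large $R$ it follows that
$$\Big|\sum_xc_xp(\tilde x)\Big|\ge\tfrac12|c_{x_0}|.$$

The polynomial $p(|x_0|\,\cdot)$ has monomials of degrees between $\mu-L>M$ and $CL\lambda$. On the unit ball it is bounded by $e^{CL\lambda^2}$. The sum in (8) is at most $CR^A$. By (10), Proposition 2(b) applies with $K=\lceil CL\lambda^2\rceil$. ∎

The case of a fixed $R$ already gives a bound for the convolutional kernel, which we need below.

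**Corollary 4.** *For sufficiently small $q\le q_X$, we have $\|\alpha\|\le C\|s\|_{L^2(\Omega_q)}$. In the original variables, $\lambda_{\min}(k^*(X,X))\ge cq^{4\tau-d}$.*

*Proof.* Let $z$ be dominant. Theorem 3 and (7) give $|s|\ge c|\alpha_z|$ on half of $B(z[1],\delta)\subset\Omega_q$. These balls have bounded overlap, so Proposition 1(c) proves the claim. ∎

Wenzel and Iske [15] conjectured that the distance to the boundary can be dropped from this bound. On Lipschitz domains, this also follows from the Bernstein inequality in [14].

## 4 Stability bounds for random unsymmetric kernel matrices

Fix $0<\varepsilon<\frac13$ and define
$$\omega(T)=\begin{cases}T^{1/d}\log^{10}T,&\tau\notin\mathbb N,\\ T^{2/d+\varepsilon},&\tau\in\mathbb N,\ d\ge3,\\ T/\gamma,&\tau\in\mathbb N,\ d=2.\end{cases}$$
The parameter $\varepsilon$ matters only in the second case. We write $\ell=\log(1/q)$.

**Theorem 5** (Main result 2). *Let $d\ge2$, and let $\Omega$ and the Matérn kernel $k$ be as in Section 2. There are $\gamma_0\ge1$ and $C$ such that, for every $\gamma\ge\gamma_0$, there are $q_\gamma,C_\gamma>0$ with the following property.*

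*Let $X\subset\Omega$ be finite, and let $0<q\le\min(q_X,q_\gamma)$. Let $Y$ consist of $m=\lceil\gamma|\Omega|q^{-d}\rceil$ independent uniform points in $\Omega$. Then there is an event $\mathcal E$ of probability at least $1-Cq$ on which, in the Loewner order,*
$$e^{-C\omega(\ell)}\,k^*(X,X)\le G\le C\ell\;k^*(X,X), \tag{13}$$
*and*
$$\sigma_{\min}(k(Y,X))\ge e^{-C\omega(\ell)}q^{2\tau-d}. \tag{14}$$
*Moreover,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j=1}^n\theta_j^{-1}\Big]\le C_\gamma\,q^{-d}. \tag{15}$$

We first prove a local statement and then deduce the theorem.

### 4.1 Detection of normalized splines

**Proposition 6.** *Let $\pi$ be a probability measure on $\Omega_q$ with density at most $1/v$. Let $W$ be a finite-dimensional space of continuous functions, and let $g\ge0$ be continuous. Assume $\gamma v\ge C(1+\dim W)$.*

*With probability at least $1-e^{-c\gamma v}$, every $w\in W$ with $\pi(|w|>g)\ge\frac14$ satisfies $|w(y)|>g(y)$ for some $y\in Y\cap\operatorname{supp}\pi$.*

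*Proof.* Keep each site $y$ with probability $v$ times the density of $\pi$ at $y$. Given their number, the retained sites are independent with law $\pi$. That number is binomial with mean at least $\gamma v$, so it is at least $\gamma v/2$ except with probability $e^{-\gamma v/8}$. The sets $\{w>g\}\cup\{-w>g\}$ form a class of VC dimension $O(1+\dim W)$. Now apply (5). ∎

**Proposition 7.** *There are $\gamma_0,c,C$ with the following property. Let $\gamma\ge\gamma_0$, let $T\ge T_0(\gamma)$ be an integer with $\omega(T)\le c\ell$, and fix a center $z_0$.*

*With probability at least $1-e^{-T}$, every spline $u$ normalized at $z_0$ satisfies*
$$|u(y)|\ge e^{-C\omega(T)}\quad\text{for some }y\in Y\text{ with }|y-z_0|\le e^{C\omega(T)}.$$

The idea is to choose a precision at which two things hold. The spline is described by about $t$ parameters, and it is visible on a set of volume at least $ct$. Such a set contains about $\gamma t$ sites, and these cannot all miss the spline.

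*Proof.* The case $d=2$, $\tau\in\mathbb N$ is treated in Appendix A. We consider the other cases and assume $z_0=0$.

**Step 1: Parameters.** We choose constants in the following order:

- $C_1=30\log(1/\delta)+4$ and $C_2=C_1+6$.
- $\Lambda\ge2d$ is large, depending only on $d$.
- $r=2$ if $\tau\notin\mathbb N$, and $r=\max(d,1+1/\varepsilon)$ otherwise.
- $\Gamma=\exp((1+C_2\Lambda)^r)$.
- $h$ is a large integer, depending only on $d$ and $\Gamma$, and $\kappa=1/(8h)$.

The required sizes of $\Lambda$ and $h$ appear in Step 6. Put $R=T^{1/d}$ and
$$L=\lceil R^{d/d'}\rceil,\qquad N_0=R^b\log^5R,\qquad N_1=(1+C_2\Lambda)N_0(2dN_0/L)^{1/(r-1)},$$
$$D=e^{2N_1/L},\qquad l_1=\lceil\kappa^{-1}\log\log D\rceil .$$
For large $T$ we have
$$R\le L\le2R^b,\qquad N_1\le C\omega(T),\qquad\log D\le R^{1-c},\qquad R+2^{l_1}\le D\le\eta/q. \tag{16}$$
For integer $\tau$, the third bound uses $\frac{d-2}{d-1}\cdot\frac r{r-1}<1$. All estimates below are meant for large $T$.

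Take nested dyadic grids whose cubes of generation $l\ge0$ have diameter $2^l$. A cube of generation $0$ contains at most one center. For $\Sigma\subset X$, let $\mathcal N_l(\Sigma)$ be the number of cubes of generation $l$ that meet $\Sigma$. Put
$$\|\Sigma\|=\max_{0\le l\le l_1}e^{\kappa l}\mathcal N_l(\Sigma).$$

At most $e^{Ct}$ sets $\Sigma\subset X\cap B(0,D)$ satisfy $\|\Sigma\|\le t$. Indeed, in generation $l_1$ one selects at most $t/\log D$ out of $O(D^d)$ cubes. One then selects a set of children for each of at most $\sum_lte^{-\kappa l}\le Ct$ cubes.

**Step 2: The random event.** By (1) we can fix $cT$ disjoint balls $B(y_0,\delta)\subset\Omega_q$ with $|y_0|\le R$ and $\operatorname{dist}(y_0,X)\ge\frac12$. Let $\pi_0$ be the uniform measure on their union. A *certificate* consists of:

- integers $t\ge T$ and $0\le N'\le N_1$;
- a set $\Sigma\subset X\cap B(0,D)$ with $\|\Sigma\|\le\Gamma t$;
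- a probability measure $\pi$ with density at most $C_3/t$, where $C_3$ is a sufficiently large constant.

We require that $\pi$ is either $\pi_0$, or the average of the uniform measures on balls $B(z[\rho_z],\delta\rho_z)$, $z\in J$. In the second case $J\subset\Sigma$, and for one $l\le l_1$ all radii satisfy
$$\rho_z\in\{2^{l-8i+4}:1\le i\le h\}.$$

For a given $t$ there are at most $e^{Ct}$ certificates. To each one we attach
$$g(y)=e^{-N'}\langle y\rangle^L,\qquad W=\Pi_M+\mathcal P_{L+M}+\operatorname{span}\{\phi(\cdot-x):x\in\Sigma\}.$$
Since $L^{d'}\le CT$, we have $\dim W\le Ct$. For $\gamma_0$ large, the conclusion of Proposition 6 holds for $(\pi,W,\frac34g)$ and all certificates, except with probability
$$\sum_{t\ge T}e^{Ct-c\gamma t}\le e^{-T}.$$
We work on this event. The rest of the proof is deterministic.

**Step 3: Reduction to finding a certificate.** Let $u$ be normalized at $0$, and put
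$$\Sigma_N=\{x\in X:|\alpha_x|\ge e^{-N}\langle x\rangle^L\}.$$
This set is empty for $N<0$. For $N\ge0$ it contains $0$, and its points satisfy $\langle x\rangle\le e^{2N/L}$. Hence $|\Sigma_N|\le e^{2dN/L}$.

It suffices to find a certificate with
$$\Sigma=\Sigma_{N'+5L},\qquad\pi(|u|>g)\ge\tfrac12. \tag{17}$$
To see this, replace $\phi(\cdot-x)$ by $T^x_{L+M}$ for all $x\notin\Sigma$. This turns $u$ into a function $w\in W$. By (6) and (16), on $\operatorname{supp}\pi\subset B(0,3D)$,
$$|u-w|\le e^{-N'-5L}e^{3L}\langle y\rangle^{L+M+1}\le g/4 .$$
Step 2 then provides a site $y\in B(0,3D)$ with $|w(y)|>\frac34g(y)$. At this site $|u(y)|\ge\frac12e^{-N_1}$, as required.

Let $\psi(N)=(N/N_0)^r$, and choose $N\ge0$ to maximize
$$F(N)=\|\Sigma_N\|\,e^{-\psi(N)}.$$
The maximum exists because $\|\Sigma_N\|$ is a bounded, nondecreasing, right-continuous step function.

**Step 4: The case $F(N)\le T$.** Take $t=T$, $N'=\lceil N_0\rceil$ and $\pi=\pi_0$. Maximality gives
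$$\|\Sigma_{N'+5L}\|\le Te^{\psi(C_2N_0)}\le\Gamma T.$$
On $\operatorname{supp}\pi_0$ we have $g\le\exp(-CR^b\log^4R)$. Thus Theorem 3 gives (17).

**Step 5: Growth at the selected level.** From now on $F(N)>T$. Put
$$t_0=\|\Sigma_N\|>T,\qquad S=\Lambda\min\big(N_0,\,N/\psi(N)\big),$$
where $S=\Lambda N_0$ if $N=0$.

From $F(N)\ge F(0)\ge e^{\kappa l_1}$ we get $\psi(N)\le\log|\Sigma_N|\le2dN/L$. Consequently $S\ge L$ and $N+C_2S\le N_1$. We claim that
$$\|\Sigma_{N+C_2S}\|\le\Gamma t_0,\qquad\|\Sigma_{N-iS}\|\le e^{-\Lambda i}t_0\quad(i=1,2,\dots). \tag{18}$$

If $N\le N_0$, then $\psi(N+C_2S)\le\log\Gamma$ and $N-S<0$. If $N>N_0$, then $\psi(N)>1$ and $S=\Lambda N/\psi(N)$. In that case convexity gives
$$\psi(N+C_2S)-\psi(N)\le\log\Gamma,\qquad\psi(N-iS)\le\psi(N)-\Lambda i\quad(iS\le N).$$
In both cases, (18) follows from the maximality of $F(N)$.

**Step 6: Selection of isolated centers.** Choose $l\le l_1$ with $t_0=e^{\kappa l}\mathcal N$, where $\mathcal N=\mathcal N_l(\Sigma_N)$. By (16), $\mathcal N\ge T/(e\log D)$ is large. Put $\rho=2^l$ and $\Sigma'=\Sigma_{N+C_1S}$.

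Select one point $z\in\Sigma_N$ in each of the $\mathcal N$ cubes. The balls $B(z,2\rho)$ have overlap bounded in terms of $d$. Each of the following conditions fails for at most $\mathcal N/8$ of the selected points:

1. $|z|\ge2\rho$.
2. $\operatorname{dist}(z,\Sigma_{N-iS})>2^i\rho$ for all $i\ge1$.
3. The ball $\overline B(z,\rho)$ contains at most $C\log D$ points of $\Sigma'$.
4. The set $\Sigma'\cap\overline B(z,\rho)$ meets at most $C_d\Gamma$ cubes of generation $l'=\max(l-8h,0)$.

Condition 1 fails for $O(1)$ points. By (18), condition 2 fails for at most $C_d\sum_{i\ge1}2^{id}e^{-\Lambda i}\mathcal N$ points, which fixes $\Lambda$. Conditions 3 and 4 follow by averaging from
$$|\Sigma'|\le\Gamma e^{\kappa l_1}\mathcal N,\qquad\mathcal N_{l'}(\Sigma')\le\Gamma e^{\kappa(l-l')}\mathcal N\le e\Gamma\mathcal N .$$

Let $J$ be the set of selected points that satisfy all four conditions, so that $|J|\ge\mathcal N/2$. For $z\in J$, consider the $h$ annuli
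$$2^{-8i}\rho<|x-z|\le2^{-8i+8}\rho,\qquad1\le i\le h.$$
The centers in one cube of generation $l'$ lie in at most two of them. If $h>2C_d\Gamma$, condition 4 leaves one annulus free. We obtain a radius $\rho_z=2^{l-8i+4}$ with
$$\Sigma'\cap\{\rho_z/16<|x-z|\le16\rho_z\}=\emptyset. \tag{19}$$

Let $\pi$ be the average of the uniform measures on the balls $B(z[\rho_z],\delta\rho_z)$, $z\in J$. Its density is at most $C/(\mathcal N\rho^d)\le C/t_0$. Put
$$t=\lceil t_0\rceil,\qquad N'=\lceil N+C_1S\rceil,\qquad\Sigma=\Sigma_{N'+5L}.$$
By (18), these data form a certificate.

**Step 7: The spline is visible near each $z\in J$.** Put $\lambda_z=e^{-N}\langle z\rangle^L\le|\alpha_z|$. Conditions 1 and 2, together with $L\le S$, give
$$|\alpha_x|\le\lambda_ze^S\,(1+|x-z|/\rho)^{3S}\qquad(x\in X). \tag{20}$$

Delete from $u$ the centers in $\overline B(z,16\rho_z)\setminus\Sigma'$, and call the result $u'$. On $B(z,\rho)$,
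$$|u-u'|\le C\rho^{d+\beta+1}2^Le^{-C_1S}\lambda_z\le e^{-(C_1-2)S}\lambda_z. \tag{21}$$

Use the coordinate $\xi=(x-z[\rho_z])/\rho_z$. Then $u'/(\lambda_z\rho_z^\beta)$ is a spline with coefficients $\hat\alpha_\xi=\alpha_x/\lambda_z$. By (20), $|\hat\alpha_\xi|\le e^S(2+|\xi|)^{3S}$. The point $z$ becomes a unit vector $\xi_0$ with $|\hat\alpha_{\xi_0}|\ge1$.

By (19) and condition 3, there is a cluster of $\nu\le C\log D$ centers $\xi_0,\dots,\xi_{\nu-1}$ within distance $\frac1{16}$ of $\xi_0$. All other centers satisfy $|\xi|\ge15$.

For $j\ge1$ we have $|\xi_j^*-\xi_0^*|\ge1/\rho$. A union bound on the sphere gives a unit vector $e_1$ with
$$e_1\cdot\xi_0\ge\tfrac12,\qquad|e_1\cdot(\xi_j^*-\xi_0^*)|\ge c/(\nu\rho)\quad(1\le j<\nu).$$
Choose a unit vector $e_2\perp e_1$. Put $\zeta(\xi)=(e_1+ie_2)\cdot\xi$, $\zeta_j=\zeta(\xi_j^*)$ and
$$p=\Big(\frac\zeta{\zeta_0}\Big)^{\lceil12S\rceil}\ \prod_{j=1}^{\nu-1}\frac{\zeta-\zeta_j}{\zeta_0-\zeta_j}.$$

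On the unit ball, the product is bounded by
$$(C\nu\rho)^\nu\le\exp(C\log D\,\log\log D)\le e^S.$$
Hence $p$ is a harmonic test polynomial of order $K=\lceil14S\rceil$. It equals $1$ at $\xi_0^*$ and vanishes at the other inverted cluster points. The remaining centers contribute
$$\sum_{|\xi|\ge15}|\hat\alpha_\xi||\xi|^\beta|p(\xi^*)|\le\sum_{|\xi|\ge15}e^{2S}(2+|\xi|)^{3S}|\xi|^\beta\Big(\frac2{|\xi|}\Big)^{12S}\le\sum_{|\xi|\ge15}|\xi|^{-2S}\le\frac12 .$$

The sum in (8) is at most $C\rho^de^{4S}\le e^K$. By Proposition 2(b), on half of $B(z[\rho_z],\delta\rho_z)$,
$$|u'|>\lambda_z\rho_z^\beta\delta^{30S}\ge e^{-(C_1-3)S}\lambda_z .$$
On this ball $\langle y\rangle\le2\langle z\rangle$. Together with (21), this gives $|u|>g$ on half of the ball. Thus (17) holds. ∎

### 4.2 Proof of Theorem 5 and consequences

*Proof of Theorem 5.* Put $T_*=\lceil(d+1)\ell\rceil$. For $\gamma_0$ large and $q_\gamma$ small, we have $\omega(T_*)\le c\ell$ with $c$ as small as needed. Fix an integer $T\in[T_0,T_*]$. Call a center *bad* if the event of Proposition 7 fails for it.

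*Coefficients.* Suppose that $\alpha$ vanishes at all bad centers, and let $z$ be dominant. The spline in (7), divided by $\alpha_z$, is normalized at $z$. The error in (7) is negligible because $\omega(T)\le c\ell$. Hence there is a site $y$ with
$$|y-z|\le e^{C\omega(T)},\qquad|s(y)|\ge\tfrac12e^{-C\omega(T)}|\alpha_z|.$$
Each site is used by at most $e^{C\omega(T)}$ centers. Proposition 1(c) gives
$$\|\alpha\|^2\le e^{C\omega(T)}\sum_{y\in Y}s(y)^2. \tag{22}$$

*The $L^2$ norm.* Let $Z$ be a maximal $T$-separated subset of $\Omega_q$, and put $B_z=B(z[T],\eta T)$. Call $z\in Z$ *bad* unless
$$\sup_{B(z,2T)}|P|\le C\max_{Y\cap B_z}|P|\qquad\text{for all }P\in\Pi_M .$$
By (4) and Proposition 6 with $g=1$, a point $z$ is bad with probability at most $e^{-c\gamma T^d}\le e^{-T}$.

Suppose in addition that $P_z=0$ for all bad $z\in Z$. Then (7) gives, for every $z\in Z$,
$$\sup_{B(z,T)\cap\Omega_q}s^2\le C\sum_{y\in Y\cap B_z}s(y)^2+T^Ca(z)^2 .$$
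We sum over $Z$ and use $\sum_za(z)^2\le C\|\alpha\|^2$ and (22). After enlarging $T_0(\gamma)$, the quotient (3) is at least $e^{-C\omega(T)}$.

*Counting eigenvalues.* We imposed one linear condition for each bad center, and $\dim\Pi_M$ conditions for each bad point of $Z$. By the Courant–Fischer theorem,
$$\mathbb E\,\#\{j:\theta_j<e^{-C\omega(T)}\}\le Cq^{-d}e^{-T}\qquad(T_0\le T\le T_*). \tag{23}$$

Let $\mathcal E$ be the event that nothing is bad for $T=T_*$ and that every unit ball contains at most $C\gamma\ell$ sites. A union bound and the Chernoff bound give $\mathbb P(\mathcal E)\ge1-Cq$. On $\mathcal E$, the lower bound in (13) holds, and (22) gives (14).

For the upper bound in (13), inequality (7) and the equivalence of norms on $\Pi_M$ give
$$\sup_{B(z,1)\cap\Omega_q}|s|\le C\|s\|_{L^2(B(z[1],\eta))}+Ca(z).$$
Sum the squares over a maximal $1$-separated subset of $\Omega_q$ and use Corollary 4. On $\mathcal E$ this yields $\sum_Ys(y)^2\le C\gamma\ell\,\|s\|^2_{L^2(\Omega_q)}$.

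Finally, (23) and $n\le Cq^{-d}$ give
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j\theta_j^{-1}\Big]\le ne^{C\omega(T_0)}+Cq^{-d}\sum_{T\ge T_0}e^{-T+C\omega(T+1)}\le C_\gamma q^{-d}.$$
In the planar integer case, the series converges because $\gamma_0$ is large. ∎

Theorem 5 needs neither a pairing of sites and centers nor a distance to the boundary. Since $\mathbb EG=k^*(X,X)$, Jensen's inequality gives $\mathbb E[\mathbf 1_{\mathcal E}\sum_j\theta_j^{-1}]\ge n\,\mathbb P(\mathcal E)^2$. Thus (15) has the optimal order for quasi-uniform centers.

**Corollary 8.** *In the setting of Theorem 5, allow any $m\ge m_0:=\lceil\gamma|\Omega|q^{-d}\rceil$. Let $f$ be bounded and continuous on $\Omega$. Let $\hat s\in V_X$ be the unregularized least squares fit to $f|_Y$, perturbed by independent centered noise of variance $\sigma^2$. There is an event $\mathcal E'$, depending only on $Y$ and of probability at least $1-Cq$, such that*
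$$\mathbb E\big[\mathbf 1_{\mathcal E'}\|f-\hat s\|^2_{L^2(\Omega)}\big]\le e^{C\omega(\ell)}\inf_{s\in V_X}\|f-s\|^2_{L^\infty(\Omega)}+C_\gamma\,\sigma^2\,\frac{q^{-d}}m .$$

*Proof.* Form $\lfloor m/m_0\rfloor$ disjoint groups of $m_0$ sites. Let $\mathcal E'$ be the event that at least half of the groups satisfy $\mathcal E$. Markov's inequality gives the claimed probability.

On $\mathcal E'$, the matrix $G$ dominates one quarter of the average of the normal matrices of these groups. By convexity of the trace of the inverse, the lower bound in (13) and the bound (15) persist up to constant factors.

The noiseless fit has error at most $|\Omega|^{1/2}(1+\theta_1^{-1/2})\inf_s\|f-s\|_\infty$. The noise adds $\sigma^2|\Omega|m^{-1}\sum_j\theta_j^{-1}$ to the mean squared error. ∎

## 5 Sharpness of the bounds

The largest hole of the sample forces a loss in (13).

**Theorem 9.** *In the setting of Section 2, fix $\gamma\ge1$ and $\rho_0$. Let $q=q_X$, and let the fill distance of $X$ in $\Omega$ be at most $\rho_0q$. Let $Y$ consist of $m=\lceil\gamma|\Omega|q^{-d}\rceil$ independent uniform points. With probability tending to one as $q\to0$,*
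$$\theta_1\le\exp\big(-c(\ell/\gamma)^{1/d'}\big),$$
*where $c$ also depends on $\rho_0$.*

*Proof.* Define $\varrho$ by $\gamma|B(0,\varrho)|=\ell/8$. The domain $\Omega_q$ contains $c(q\varrho)^{-d}$ disjoint balls of radius $\varrho$. Each is free of sites with probability at least $q^{1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of the balls is empty with probability tending to one. We take it to be $B(0,\varrho)$.

The ball $B(0,\varrho/16)$ contains at least $c\varrho^d$ centers. For $K=\lfloor c'\varrho^{d/d'}\rfloor$ with $c'$ small, there is therefore a unit vector $\alpha$ supported on them such that
$$\sum_x\alpha_xP(x)=0\qquad\text{for all }P\in\Pi_M+\mathcal P_K.$$
Expand $\Phi_q(y-x)$ in the variable $x$. By (2) and (6),
$$|s(y)|\le\varrho^C(2^{-K}+q)\,|y|^{-d}\qquad(y\in\Omega_q,\ |y|\ge\varrho).$$

With probability tending to one, every unit ball contains at most $C\gamma\ell$ sites. Corollary 4 gives $\|s\|_{L^2(\Omega_q)}\ge c$. Hence (3) yields $\theta_1\le\ell^C(2^{-K}+q)^2$, which proves the claim. ∎

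**Remark 10.** Theorem 5 fails for $d=1$ and $\tau\in\mathbb N$. On any $2\tau+1$ consecutive centers, there is a nonzero coefficient vector that annihilates all solutions of $(1-\partial^2)^\tau v=0$. The corresponding expansion vanishes outside the convex hull of these centers. For quasi-uniform centers and any fixed $\gamma$, the argument above finds such an interval without sites. Thus $k(Y,X)$ is rank deficient with probability tending to one.

## 6 Conclusion and outlook

For Matérn kernels in dimension $d\ge2$, a large constant multiple of $q_X^{-d}$ uniform random sites controls the unsymmetric kernel matrix, even though many centers have no site nearby. Theorem 3 limits the decay of a spline away from a dominant center. Theorem 5 turns this into a comparison with the convolutional kernel matrix. Theorem 9 shows that the loss is nearly optimal for non-integer smoothness, and has the optimal order of exponent for integer smoothness in the plane.

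Two questions remain open. For $\tau\in\mathbb N$ and $d\ge3$, the exponents $1/(d-1)$ and $2/d+\varepsilon$ do not match. Also, the proof gives no useful numerical value for $\gamma_0$, and we do not know the smallest admissible ratio $m/n$.

## Appendix A. Proposition 7 for integer smoothness in the plane

Here a logarithmic loss in the unique continuation estimate would be too costly, so we use complex analysis. Identify $\mathbb R^2$ with $\mathbb C$. Let $u$ be normalized at $0$, and let $\varrho$ be large with $\varrho\le\eta/q$.

Since $\phi(z)=|z|^{2\tau-2}\log|z|$, a fixed nonzero multiple of $\partial_z^{M+\tau}\partial_{\bar z}^{\tau-1}u$ equals
$$g(z)=\sum_x\alpha_x(z-x)^{-M-1}.$$
The function
$$f(z)=g(z)\prod_{|x|<4\varrho}\Big(\frac{z-x}{8\varrho}\Big)^{M+1}$$
is holomorphic in $B(0,4\varrho)$. On $B(0,2\varrho)$ it satisfies $|f|\le|g|$ and $|f|\le C$.

Separation gives $\sum_{0<|x|<4\varrho}\log(8\varrho/|x|)\le C\varrho^2$, and hence $|f(0)|\ge e^{-C\varrho^2}$. By subharmonicity of $\log|f|$, the nonnegative function $\log(C/|f|)$ has mean at most $C\varrho^2$ over $B(0,2\varrho)$.

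Let $E$ be the set of $y_0\in B(0,2\varrho)$ with $\operatorname{dist}(y_0,X)\ge\frac12$ and $B(y_0,\delta)\subset\Omega_q$. By (1), $|E|\ge c\varrho^2$. Markov's inequality gives $|g|\ge e^{-C\varrho^2}$ on half of $E$. For each such $y_0$, apply Proposition 2(a) with $K=\lceil C\varrho^2\rceil$. It gives $|u|>e^{-C_4\varrho^2}$ on half of $B(y_0,\delta)$.

Let $\pi$ be the law of the sum of independent uniform points in $E$ and in $B(0,\delta)$. It does not depend on $u$, its density is at most $C\varrho^{-2}$, and
$$\pi\big(|u|>e^{-C_4\varrho^2}\big)\ge\tfrac14 .$$

For $|x|\ge48\varrho$, replace $\phi(\cdot-x)$ by $T^x_{K'}$. By (6), this changes $u$ on $B(0,3\varrho)$ by at most $\varrho^C2^{-K'}$. For a suitable $K'=O(\varrho^2)$, the change is below $\frac14e^{-C_4\varrho^2}$. The resulting function lies in the fixed space
$$W=\Pi_M+\mathcal P_{K'}+\operatorname{span}\{\phi(\cdot-x):|x|<48\varrho\}.$$
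Because $d'=1$, we have $\dim W\le C\varrho^2$.

For $\gamma\ge\gamma_0$, Proposition 6 applies with the threshold $\frac34e^{-C_4\varrho^2}$. Except with probability $e^{-c\gamma\varrho^2}$, every normalized $u$ satisfies $|u(y)|\ge\frac12e^{-C_4\varrho^2}$ at some site $y\in B(0,3\varrho)$. The choice $\varrho^2=T/(c\gamma)$ completes the proof. ∎
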